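# The Exchange Rate between Speed and Rejection in Non-Clairvoyant Scheduling under Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Speed augmentation and job rejection are two standard ways of helping an online scheduler, and it has been asked whether rejection is the more powerful one. We determine how they trade against each other for total weighted flow-time in preemptive, non-clairvoyant scheduling under arbitrary packing constraints (polytope scheduling). We ask for a competitive ratio independent of the numbers of jobs and constraints. At speed $s\ge1$, the fraction of the job weight that a deterministic algorithm must be allowed to reject is $\Theta(e^{-4s})$. More precisely, if an $\epsilon$-fraction may be rejected, then every speed above $1+\frac14\ln\frac1\epsilon$ suffices, while at every speed below $\frac14\ln\frac1\epsilon$ the ratio grows linearly with the number of jobs. The same two bounds on the speed hold for every weighted $\ell_k$-norm of the flow-times with $k<\infty$. Randomized algorithms still need speed $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$. Finally, Proportional Fairness with a single rejection rule is $1$-competitive for total weighted flow-time at speed $O(\log\frac2\epsilon)$.

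**Keywords and phrases** Online algorithms, Non-clairvoyant scheduling, Resource augmentation, Rejection, Proportional Fairness

## 1 Introduction

For most flow-time problems, no online algorithm has a bounded competitive ratio. Worst-case analysis then says little about which policies to use. Resource augmentation addresses this by giving the algorithm an advantage over the adversary. In the *speed* model of Kalyanasundaram and Pruhs [12], the algorithm works faster. In the *rejection* model of Choudhury et al. [4], it may discard jobs that carry a small fraction of the total weight.

Lucarelli, Thang, Srivastav and Trystram [16] placed both models in one framework, in which the algorithm optimizes over a larger feasible domain than the adversary. They used the two advantages together for non-preemptive scheduling on unrelated machines. They also asked which other problems the framework can handle, and whether rejection is more powerful than speed. For their weighted flow-time problem, the extra speed was later shown to be unnecessary [7, 15]. Gupta, Kumar and Li [7] noted that rejection is intuitively the stronger model, although no formal connection was known.

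We study this question for non-clairvoyant *polytope scheduling* [8]. At each time, the scheduler chooses processing rates subject to packing constraints, and it learns the size of a job only when the job completes. Special cases include unrelated machines, jobs that share several resources, and bandwidth allocation in networks. No constant speed gives a bounded ratio for this problem [8, 10]. We show that a small rejection budget alone does not give one either. The two advantages together do, and we determine how much of each is needed.

### 1.1 Combined Resource Augmentation and Approach

▶ **Definition 1** (Rejection threshold). For $s\ge1$, let $\epsilon^*(s)$ be the infimum of the values $\epsilon\in[0,1]$ with the following property. Some deterministic non-clairvoyant algorithm has speed $s$, rejects at most an $\epsilon$-fraction of the weight, and has a competitive ratio for total weighted flow-time that is bounded, over all polytopes, by a function of $s$ and $\epsilon$.

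Our upper bounds start from the convex program that defines Proportional Fairness (PF). Its optimality condition gives one inequality for each time and each rate vector available to the adversary. As in dual fitting, we add these inequalities with suitable multipliers. The Cauchy–Schwarz inequality then eliminates the algorithm's rates, and what remains is a one-dimensional inequality that does not involve the polytope. A multiplier that grows like $e^{4t}$ shows that the unfinished weight of a set of jobs decays like $e^{-4t}$, where the unit of time is the optimal makespan of the set.

Release times require a second idea. We group jobs into batches and serve the newest batch first. A batch is formed only when it is heavy enough to pay for delaying the older ones. The loss in speed caused by batching can be made arbitrarily small.

### 1.2 Our Contributions

Our main result (Theorem 7) is that, for every $s\ge1$,

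$$e^{-4s}\;\le\;\epsilon^*(s)\;\le\;e^{-4(s-1)}.$$

For example, speed $2$ with a rejection budget of $2\%$ gives a constant competitive ratio on every polytope. So does speed $3$ with a budget of $0.04\%$.

For the upper bound, we give a deterministic algorithm with speed $s=1+\frac14\ln\frac1\epsilon+\gamma$ and competitive ratio $O(s^2/(\epsilon\gamma^3))$, for any $\gamma\in(0,1]$. It respects the rejection budget at all times, and its cost includes the time that rejected jobs spend in the system.

For the lower bound, we show that if $\epsilon<e^{-4s}$, then every deterministic algorithm has ratio $\Omega(n)$ on instances with $n$ jobs (Lemma 2). Randomization can reduce the necessary speed by a factor of at most $O(\log\log\frac1\epsilon)$ (Lemma 3). Thus, in this setting, the question of [16] has a negative answer: a small rejection budget cannot replace speed.

At a speed that is larger by a constant factor, the dependence of the ratio on $\epsilon$ disappears. PF with one rejection rule is $1$-competitive at speed $O(\log\frac2\epsilon)$ (Theorem 8). Finally, we extend both algorithms to all weighted $\ell_k$-norms with $k<\infty$ simultaneously. The speeds do not change, and the ratios are linear in $k$ (Theorem 10).

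### 1.3 Related Work

Non-clairvoyant scheduling was introduced by Motwani, Phillips and Torng [17]. On unrelated machines, any speed above $1$ gives a constant ratio for weighted flow-time, both with clairvoyance [1, 2] and without it [9].

Im, Kulkarni and Munagala [8] introduced polytope scheduling. They showed that PF is $O(\log n)$-speed $O(\log n)$-competitive, and that deterministic non-clairvoyant algorithms need speed $\Omega(\sqrt{\log n})$ for a constant ratio. Constant speed suffices on structured classes of polytopes [3, 10, 11]. For arbitrary polytopes with $D$ constraints, Jäger, Lindermayr and Zondervan [10] recently gave an $O(\log D)$-speed $4$-competitive algorithm. They also showed that a constant ratio requires speed $\Omega(\sqrt{\log D})$ and speed $\Omega(\log n/\log\log n)$, even with randomization. None of these results allows rejection.

Rejection has been studied for restricted assignment [4, 5] and for non-preemptive scheduling on unrelated machines [7, 15, 16]. The algorithms in these papers know the job sizes.

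We use several earlier ideas. PF is a classical allocation rule [13], and its use for polytope scheduling is due to [8]. Favoring recent arrivals in order to save speed goes back to Edmonds and Pruhs [6]. Batching appears in the work of Shmoys, Wein and Williamson [18], who also proved a logarithmic lower bound for non-clairvoyant makespan on related machines. The building block of Lemma 2 is a version of their adversary, adapted to allow rejection and to give the constant $\frac14$. Lindermayr, Liu and Megow [14] proved a logarithmic ratio for non-clairvoyant makespan on polytopes, as a special case of group completion times. Lemma 4 identifies the leading constant for makespan.

## 2 Problem Definition and Notation

Each job $j$ of a set $\mathcal J$ of $n$ jobs has a *release time* $r_j\ge0$, a *weight* $w_j>0$ and a *size* $p_j>0$. The feasible rate vectors form a polytope

$$\mathcal P=\{y\in\mathbb R_{\ge0}^{\mathcal J}: Ay\le\mathbf 1\},$$

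where $A$ is a nonnegative matrix with no zero column. We write $w(S)=\sum_{j\in S}w_j$. The vector $p_S$ equals $p_j$ for $j\in S$ and is zero elsewhere.

At time $r_j$, the algorithm learns $w_j$ and the column of $j$, but not $p_j$. An algorithm with *speed* $s$ chooses rates $y(t)\in s\mathcal P$ at each time $t$, so preemption is allowed. Job $j$ completes once it has received $p_j$ units of work after its release.

A job is *pending* if it is released and neither completed nor rejected. The algorithm may reject a pending job at any time. It has *budget* $\epsilon$ if, at all times, the rejected weight is at most $\epsilon$ times the released weight. The *flow-time* $F_j$ is the time from $r_j$ until $j$ completes or is rejected. The objectives are $\sum_jw_jF_j$ and, more generally, $(\sum_jw_jF_j^k)^{1/k}$.

The adversary knows the instance, has speed $1$ and completes every job. We fix an arbitrary adversary schedule, with rates $y^*(t)$ and flow-times $F^*_j$, and write $\mathrm{ADV}=\sum_jw_jF_j^*$. We may assume that $y_j^*$ vanishes outside $[r_j,r_j+F_j^*]$. Since $\mathcal P$ is convex and downward closed, averaging $y^*$ over an interval gives the following fact:

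$$\text{if the adversary processes all of }S\text{ within an interval of length }\ell,\text{ then }p_S\in\ell\mathcal P.\tag{1}$$

Our lower bounds hold under conventions that are more generous to the algorithm. Rejected jobs may be left out of the objective, the budget need only hold at the end, and everything except the sizes may be known in advance.

## 3 Scheduling to Minimize Total Weighted Flow-time

We begin with the lower bounds. Both use $N$ groups of $m$ unit-weight jobs, so $n=Nm$. Group $b\in\{0,\dots,N-1\}$ is released at time $b$. Let $\mathcal Q\subseteq\mathbb R^m_{\ge0}$ be a full-dimensional, downward-closed polytope, and let $\|x\|=\min\{\lambda\ge0:x\in\lambda\mathcal Q\}$. Writing $y^b$ for the rates of group $b$, we set

$$\mathcal P=\Big\{y\ge0:\sum_b\|y^b\|\le1\Big\}.\tag{2}$$

This is a full-dimensional, downward-closed polytope, so it has the required form, possibly with exponentially many rows. If the size vector of every group lies in $\mathcal Q$, the adversary can serve group $b$ during $[b,b+1]$. All its flow-times are then at most $1$.

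▶ **Lemma 2.** *Fix $s\ge1$ and $\epsilon<e^{-4s}$. Every deterministic non-clairvoyant algorithm with speed $s$ and budget $\epsilon$ has competitive ratio $\Omega(n)$. This holds for every $\ell_k$-norm, even with unit weights.*

**Proof.** Choose $\eta>0$ and $m$ such that $e^{-4s(1+\eta)}-1/m\ge\epsilon+\eta$. Let $\mathcal Q$ be defined by the constraints $\sum_{j\in S}x_j\le\sqrt{|S|}$ for all sets $S$. Put $\sigma_i=\sqrt i-\sqrt{i-1}$ for $1\le i\le m$, and $\sigma_{m+1}=0$. This sequence is strictly decreasing, and $\sigma_i\ge1/(2\sqrt i)$ for $i\le m$. Every permutation of $(\sigma_1,\dots,\sigma_m)$ lies in $\mathcal Q$.

We assign these sizes to the jobs of each group while running the algorithm. Suppose that a group has $i$ uncompleted jobs, counting rejected jobs as uncompleted. The first of them to have received $\sigma_i$ units of work gets size $\sigma_i$ and completes. In case of a tie we choose one job. Jobs that never complete get the unused sizes.

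The threshold increases after each completion, so no job reaches its size before it is declared complete. Since the algorithm is deterministic, it behaves in the same way on the resulting fixed instance.

Fix a time $t_0$. Let $u_b$ be the number of uncompleted jobs of group $b$ at $t_0$, and let $\Lambda_b=\int_0^{t_0}\|y^b(t)\|\,dt$. We claim that

$$\Lambda_b\ge\frac14\ln\frac{m+1}{u_b+1}.\tag{3}$$

Write $u=u_b$, and let $S$ be the set of the $m-u$ completed jobs of the group. Let $R_i$ be the work that $S$ receives from the first moment at which exactly $i$ of its jobs are uncompleted. These $i$ jobs have sizes $\sigma_{u+1},\dots,\sigma_{u+i}$, and by that moment each has received at most $\sigma_{u+i+1}$. Therefore

$$R_i\ge R_i':=\sum_{h=1}^i(\sigma_{u+h}-\sigma_{u+i+1}),\qquad R_0=R_0'=0.$$

Note that $R'_i-R'_{i-1}=i(\sigma_{u+i}-\sigma_{u+i+1})$.

While $i$ jobs of $S$ are uncompleted, $S$ receives work at rate at most $\sqrt i\,\|y^b(t)\|$. Hence $\Lambda_b\ge\sum_i(R_i-R_{i-1})/\sqrt i$. In this sum, each $R_i$ with $i\ge1$ has a nonnegative coefficient, so we may replace it by $R'_i$. Summation by parts gives

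$$\Lambda_b\ge\sum_{i=1}^{m-u}\sqrt i\,(\sigma_{u+i}-\sigma_{u+i+1})=\sum_{i=1}^{m-u}\sigma_i\sigma_{u+i}\ge\sum_{i=u+1}^m\sigma_i^2\ge\sum_{i=u+1}^m\frac1{4i}.$$

This implies (3).

Now take $t_0=(1+\eta)N$. By (2), $\sum_b\Lambda_b\le s(1+\eta)N$. By (3) and the concavity of the logarithm,

$$\frac1N\sum_bu_b\ge(m+1)e^{-4s(1+\eta)}-1\ge(\epsilon+\eta)m.$$

At most $\epsilon n$ jobs are ever rejected. So at least $\eta n$ jobs complete after $t_0$, each with flow-time at least $\eta N$. The ratio in the $\ell_k$-norm is at least $\eta^{1+1/k}N\ge\eta^2n/m$. ◀

▶ **Lemma 3.** *Fix $s\ge1$, let $L=\lceil32s\rceil$, and let $\epsilon\le\frac14(L+1)^{-L}$. No randomized non-clairvoyant algorithm with speed $s$ and budget $\epsilon$ has a bounded ratio for total flow-time against an oblivious adversary. This holds even if the budget is only required in expectation.*

**Proof.** Let $q=1/(L+1)$ and $\alpha=\log_2(L+1)$, so that $q=2^{-\alpha}$. The sizes are independent, take values in $\{2^0,2^1,\dots,2^L\}$, and satisfy $\Pr[p_j\ge2^h]=q^h$ for $0\le h\le L$. Thus $\mathbb E[p_j^\alpha]\le L+1=2^\alpha$.

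Let $R=2(2m)^{1/\alpha}$. Consider the possible size vectors of a group whose $\ell_\alpha$-norm is at most $R$, and let $\mathcal Q$ be the downward closure of their convex hull. Then $\mathcal Q$ contains the all-ones vector, and $\|x\|_\alpha\le R\|x\|$ for all $x\ge0$.

Fix $N$ and let $m$ grow. By the law of large numbers, with probability tending to $1$, the size vectors of all groups lie in $\mathcal Q$. In every case, the adversary can keep all flow-times at most $N2^L$. So the expected optimum is at most $2n$ for large $m$.

Fix the random bits of the algorithm and run it until time $2N$. Every job starts at *level* $0$. A job at level $h$ is *tested* when its total work reaches $2^h$. It then either completes or moves to level $h+1$. Simultaneous tests are revealed one at a time. For $h<L$, the job moves with probability $q$, conditionally on the past.

Let $a_h$ be the expected number of tests at level $h$. The expected number of uncompleted jobs at time $2N$ is

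$$U=(n-a_0)+\sum_{h=1}^L(qa_{h-1}-a_h),$$

and every term is nonnegative. We show that $U>nq^L/2$.

Suppose not. For each $h\le L$,

$$n-q^{-h}a_h=(n-a_0)+\sum_{i=1}^hq^{-i}(qa_{i-1}-a_i)\le q^{-L}U\le n/2.$$

Charge a price of $2^{(\alpha-1)h}=q^{-h}2^{-h}$ for each unit of work done on a job at level $h$. A job tested at level $h$ has received at least $2^{h-1}$ units at that level. So the expected total charge is at least

$$\frac12\sum_{h=0}^Lq^{-h}a_h\ge\frac{(L+1)n}4>8sn.\tag{4}$$

To bound the charge from above, give each job at level $h$ the value $q^{-h}$. The value drops to $0$ if the job completes at a level below $L$, and it never changes once the job reaches level $L$. Let $M_b$ be the total value of group $b$. Along the tests, $M_b$ is a martingale that starts at $m$. It changes at most $mL$ times, by at most $q^{-L}$ each time. Doob's inequality gives $\mathbb E[\max_t(M_b-m)^2]\le4mLq^{-2L}$. Hence $M=\max_{b,t}M_b$ satisfies

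$$\mathbb E[M]\le m+2q^{-L}\sqrt{NmL}\le2m$$

for large $m$.

The price of a job raised to the power $\alpha/(\alpha-1)$ is its value. By Hölder's inequality and (2), charge therefore accrues at rate at most

$$\sum_bM_b^{1-1/\alpha}\|y^b\|_\alpha\le M^{1-1/\alpha}Rs.$$

By Jensen's inequality, the expected total charge is at most $2N(2m)^{1-1/\alpha}Rs=8sn$. This contradicts (4).

So $U>nq^L/2$ for every choice of the random bits. In expectation, at most $nq^L/4$ jobs are rejected, so at least $nq^L/4$ jobs complete after time $2N$. Each of them has flow-time at least $N$. The competitive ratio is at least $Nq^L/8$, and $N$ is arbitrary. ◀

Lemma 3 implies that randomized algorithms need speed $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$ as $\epsilon\to0$. We now turn to the upper bounds.

### 3.1 Convex Programming Formulation

For a set $S$ of pending jobs, *PF at speed $s$* uses the rates that solve

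$$\max\Big\{\sum_{j\in S}w_j\ln y_j\;:\;y\in s\mathcal P,\ \ y_j=0\text{ for }j\notin S\Big\}.$$

These rates are positive on $S$ and depend only on the weights and columns of $S$. They are recomputed whenever $S$ changes.

Let $z\in\mathcal P$. The restriction of $sz$ to $S$ is feasible for the program, so first-order optimality gives $\sum_{j\in S}w_j(sz_j-y_j)/y_j\le0$. In other words,

$$\sum_{j\in S}w_j\frac{z_j}{y_j}\le\frac{w(S)}s\qquad\text{for all }z\in\mathcal P.\tag{5}$$

This is the only property of PF that we need. The next lemma shows that, on every polytope, PF attains the decay rate in (3). It also allows a few jobs to be arbitrarily large.

▶ **Lemma 4.** *Let a set $B$ of jobs be processed alone, from scratch, by PF at speed $s$. Suppose that $p_{B'}\in\ell\mathcal P$ for some $\ell>0$ and some $B'\subseteq B$ with $w(B\setminus B')\le\delta w(B)$. Then, for every $\theta\ge1$, the jobs that are uncompleted after time $\theta\ell/s$ have total weight at most*

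$$\big(e^{-4(\theta-1)}+4\delta\big)\,w(B).$$

**Proof.** Measure time in units of $\ell/s$, so that the speed becomes $\ell$. Let $c_j$ be the minimum of $\theta$ and the completion time of $j$. Applying (5) with $z=p_{B'}/\ell$ gives, for $t<\theta$,

$$\sum_{j\in B':\,c_j>t}w_j\frac{p_j}{y_j(t)}\le\sum_{j\in B:\,c_j>t}w_j.\tag{6}$$

Put $\kappa=e^{2\theta-2}$ and define

$$\varphi(t)=\begin{cases}1&0\le t\le\frac12,\\ e^{2t-1}&\frac12\le t\le\theta-\frac12,\\ \kappa&\theta-\frac12\le t\le\theta,\end{cases}\qquad\Phi(t)=\int_0^t\varphi,\qquad\psi(t)=\Phi(t)^2-\int_0^t\varphi^2.$$

We have $\psi'=\varphi\,(2\Phi-\varphi)$, and we compute $\psi$ on the three pieces.

- On the first piece, $\psi(t)=t^2-t$.
- On the second piece, $\Phi=\varphi/2$, so $\psi=-\frac14$.
- On the third piece, write $t=\theta-\frac12+x$. Then $\Phi(t)=\kappa(\frac12+x)$ and $\psi(t)=-\frac14+\kappa^2x^2$.

Consequently,

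$$\psi\ge-\tfrac14\ \text{ on }[0,\theta],\qquad\psi(\theta)=-\tfrac14+\tfrac{\kappa^2}4,\qquad\Phi(\theta)=\kappa.\tag{7}$$

Since $\int_0^{c_j}y_j\le p_j$, the Cauchy–Schwarz inequality yields

$$\Phi(c_j)^2\le\int_0^{c_j}y_j\,dt\cdot\int_0^{c_j}\frac{\varphi^2}{y_j}\,dt\le\int_0^{c_j}\varphi^2\,\frac{p_j}{y_j}\,dt.$$

Multiplying (6) by $\varphi(t)^2$ and integrating over $[0,\theta]$, we obtain

$$\sum_{j\in B'}w_j\Phi(c_j)^2\le\sum_{j\in B}w_j\int_0^{c_j}\varphi^2.$$

By (7), the jobs of $B\setminus B'$ would add at most $\delta\kappa^2w(B)$ to the left-hand side. Hence

$$\sum_{j\in B}w_j\psi(c_j)\le\delta\kappa^2w(B).$$

Let $U$ be the weight of the jobs with $c_j=\theta$. By (7), the last sum is at least $-\frac14w(B)+\frac{\kappa^2}4U$. So $U\le(\kappa^{-2}+4\delta)\,w(B)$. ◀

As a by-product, consider the makespan of $n$ jobs released together, with no rejection and no extra speed. Lemma 4 with unit weights and $\delta=0$ shows that PF is $(1+\frac14\ln n)$-competitive. Inequality (3) for a single group shows that no deterministic non-clairvoyant algorithm has a ratio below $\frac14\ln n$.

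### 3.2 Algorithm

Let $\epsilon\in(0,1)$ and $\gamma\in(0,1]$, and set

$$s=1+\tfrac14\ln\tfrac1\epsilon+\gamma,\qquad\beta=\frac\gamma{8s},\qquad\delta=\frac{\epsilon\gamma}8.$$

Algorithm $\mathcal A$ keeps a *stack* of batches and a *waiting set*. Every job enters the waiting set at its release. Let $H(t)$ be the weight of the pending jobs in the stack, and let $X(t)$ be the weight of the waiting set. For a batch $B$, the notation $w(B)$ always means its initial weight.

- *Scheduling policy.* Run PF at speed $s$ on the pending jobs of the top batch.
- *Rejection policy.* As soon as the pending weight of the top batch $B$ is at most $\epsilon\,w(B)$, reject its pending jobs and remove it from the stack.
- *Batching policy.* After each event, if $X>0$ and $X\ge\beta H$, turn the waiting set into a new batch and push it on the stack.

An *event* is either the release of one job, or the completions at one instant together with the rejections that they cause. Simultaneous events are handled one at a time. Once an event has been handled, we have

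$$X\le\beta H.\tag{8}$$

The batches are disjoint, and each loses at most an $\epsilon$-fraction of its weight. So $\mathcal A$ has budget $\epsilon$.

### 3.3 Analysis

For a batch $B$, let $I_B$ be the interval from the first release in $B$ to the time at which $B$ is pushed. These intervals have disjoint interiors. Let $d_B$ be the total time that $B$ spends on top of the stack, and put

$$f_B=\frac1{\delta\,w(B)}\sum_{j\in B}w_jF_j^*.$$

We first show that a batch is served in less time than it took to form, apart from a term that the adversary pays for.

▶ **Lemma 5.** *Every batch $B$ satisfies $d_B\le(1-4\beta)(|I_B|+f_B)$.*

**Proof.** Let $B'=\{j\in B:F_j^*\le f_B\}$. By Markov's inequality, $w(B\setminus B')\le\delta w(B)$. By (1), $p_{B'}\in\ell\mathcal P$ for $\ell=|I_B|+f_B$.

Concatenating the intervals in which $B$ is on top gives a run of PF on $B$ alone. We apply Lemma 4 with $\theta=s-\gamma/2$. Since $e^{-2\gamma}\le1-\gamma/2$ for $\gamma\in(0,1]$,

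$$e^{-4(\theta-1)}+4\delta=\epsilon e^{-2\gamma}+\frac{\epsilon\gamma}2\le\epsilon.$$

So $B$ leaves the stack after running for at most $\theta\ell/s=(1-4\beta)\ell$. ◀

In particular, every batch leaves the stack and $\int H\,dt$ is finite. The next lemma charges the delay caused by a batch to the weight that was in the stack while the batch was forming.

▶ **Lemma 6.** *We have $\displaystyle\int H\,dt\le\frac{1+\beta\delta}{\beta^2\delta}\,\mathrm{ADV}$.*

**Proof.** Fix a batch $B$. Let $h_B$ be the value of $H$ just before the event that causes $B$ to be pushed. No other batch is pushed while $B$ is forming, so $H$ does not increase during that time. Thus $H\ge h_B$ in the interior of $I_B$, and

$$\sum_Bh_B|I_B|\le\int H\,dt.\tag{9}$$

Let $g_B$ be the pending weight below $B$ in the stack. It is constant while $B$ is in the stack. We have $g_B\le h_B$, and the batching policy gives $g_B\le w(B)/\beta$.

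If the event that pushes $B$ is the release of a job $j$ with $w_j>\beta h_B$, call $j$ *heavy* and let $B^\circ=B\setminus\{j\}$. Otherwise let $B^\circ=B$. By (8), the waiting weight before the event was at most $\beta h_B$. So in both cases $w(B^\circ)\le2\beta h_B$. We obtain two bounds:

$$g_B+w(B^\circ)\le(1+2\beta)\,h_B,\qquad g_B+w(B^\circ)\le\frac2\beta\,w(B).\tag{10}$$

A heavy job $j$ has $w_j\ge w(B)/2$. By (1), we may apply (5) with $z=p_{\{j\}}/F_j^*$. This gives $y_j\ge p_j/(2F_j^*)$ whenever $j$ is pending and $B$ is on top. So that situation lasts for a total time of at most $2F_j^*$.

While $B$ is on top, $H$ is at most $g_B+w(B^\circ)$, plus the weight of the heavy job of $B$ if that job is still pending. Therefore

$$\int H\,dt\le\sum_B\big(g_B+w(B^\circ)\big)\,d_B+2\,\mathrm{ADV}.$$

We now insert Lemma 5, using the first bound of (10) for the term $|I_B|$ and the second for $f_B$. Together with (9), this gives

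$$\begin{aligned}\int H\,dt&\le(1-4\beta)(1+2\beta)\sum_Bh_B|I_B|+\frac2\beta\sum_Bw(B)f_B+2\,\mathrm{ADV}\\&\le(1-2\beta)\int H\,dt+\Big(\frac2{\beta\delta}+2\Big)\mathrm{ADV}.\end{aligned}$$

Rearranging proves the lemma. ◀

▶ **Theorem 7.** *For every $\epsilon\in(0,1)$ and $\gamma\in(0,1]$, the deterministic non-clairvoyant algorithm $\mathcal A$ has speed $s=1+\frac14\ln\frac1\epsilon+\gamma$, budget $\epsilon$, and competitive ratio at most $1024\,s^2/(\epsilon\gamma^3)$ for total weighted flow-time. Moreover, for every $s\ge1$,*

$$e^{-4s}\le\epsilon^*(s)\le e^{-4(s-1)}.$$

**Proof.** By (8) and Lemma 6, and since $\beta,\delta\le\frac18$,

$$\sum_jw_jF_j=\int(H+X)\,dt\le(1+\beta)\int H\,dt\le\frac2{\beta^2\delta}\,\mathrm{ADV}=\frac{1024\,s^2}{\epsilon\gamma^3}\,\mathrm{ADV}.$$

The lower bound on $\epsilon^*(s)$ is Lemma 2. The upper bound is trivial for $s=1$. For $s>1$ and $e^{-4(s-1)}<\epsilon<1$, run $\mathcal A$ with $\gamma=\min\{1,\ s-1-\frac14\ln\frac1\epsilon\}$, which uses speed at most $s$. ◀

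### 3.4 A Competitive Ratio Independent of the Budget

Our second algorithm uses no batches. Its rejection policy is the following *clearing rule* with parameter $\epsilon$.

A *period* starts when a job is released and no period is in progress. Let $V(t)$ be the weight released in the current period up to time $t$, and let $W(t)$ be the pending weight. As soon as $W\le\epsilon V$, all pending jobs are rejected and the period ends.

This rule has budget $\epsilon$, and $W>\epsilon V$ holds in the interior of every period. Algorithm $\mathcal B$ runs PF on all pending jobs and applies the clearing rule.

▶ **Theorem 8.** *For every $\epsilon\in(0,1)$, algorithm $\mathcal B$ with speed $s=192\ln(1+8/\epsilon)$ has budget $\epsilon$ and satisfies $\sum_jw_jF_j\le\mathrm{ADV}$.*

**Proof.** Fix a period that ends at time $T$. All sums below are over its jobs. Let $G_j=T-r_j$ and $Z=\sum_jw_jF_j$. By the clearing rule,

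$$Z=\int W\,dt\ge\epsilon\int V\,dt=\epsilon\sum_jw_jG_j.\tag{11}$$

For a time $t<T$ in the period and any real $\tau$, define the multiplier

$$K(t,\tau)=\begin{cases}\dfrac1{|t-\tau|+\epsilon(T-t)}&\text{if }|t-\tau|\le8(T-t),\\[2mm]0&\text{otherwise.}\end{cases}$$

Then $\int K(t,\tau)\,d\tau=2\ln(1+8/\epsilon)=s/96$. Apply (5) at time $t$ with $z=y^*(\tau)$, multiply by $K(t,\tau)$, and integrate over both variables. This gives

$$\sum_jw_j\int_{r_j}^{r_j+F_j}\frac1{y_j(t)}\int K(t,\tau)\,y_j^*(\tau)\,d\tau\,dt\le\frac Z{96}.\tag{12}$$

Call a job $j$ *critical* if $F_j\ge\epsilon G_j/2$ and $F_j\ge F_j^*/4$. For such a job, let $t\in[r_j,r_j+F_j/2]$ and $\tau\in[r_j,r_j+F_j^*]$. Since $F_j/2\le T-t\le G_j$, we have

$$|t-\tau|\le4F_j\le8(T-t)\qquad\text{and}\qquad\epsilon(T-t)\le2F_j.$$

So $K(t,\tau)\ge1/(6F_j)$, and the inner integral in (12) is at least $p_j/(6F_j)$. By the Cauchy–Schwarz inequality,

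$$\int_{r_j}^{r_j+F_j/2}\frac{dt}{y_j(t)}\ge\frac{(F_j/2)^2}{p_j}.$$

Hence $j$ contributes at least $w_jF_j/24$ to the left-hand side of (12). The critical jobs therefore contribute at most $Z/4$ to $Z$.

By (11), the jobs with $F_j<\epsilon G_j/2$ contribute at most $Z/2$. All remaining jobs have $F_j<F_j^*/4$. So

$$Z\le\tfrac34Z+\tfrac14\sum_jw_jF_j^*,$$

that is, $Z\le\sum_jw_jF_j^*$. Summing over the periods completes the proof. ◀

With unit weights and $\epsilon=1/(n+1)$, the clearing rule never rejects a job. So plain PF is $O(\log n)$-speed $1$-competitive for total flow-time on every polytope.

## 4 $\ell_k$-norm under Packing Constraints

The clearing rule also turns a guarantee for total weighted flow-time into a guarantee for all $\ell_k$-norms.

▶ **Lemma 9.** *Suppose that an algorithm applies the clearing rule with parameter $\rho\in(0,1)$, possibly together with other rejection rules. Suppose also that, for every period $[t_0,T]$ and every $u\in[t_0,T]$,*

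$$\int_{t_0}^uW\,dt\le c\sum_{j:\,r_j\le u}w_jF_j^*,\tag{13}$$

*where the sum is over the jobs of the period. Then, for every real $k\ge1$,*

$$\Big(\sum_jw_jF_j^k\Big)^{1/k}\le\frac{ck}{\rho^{1-1/k}}\Big(\sum_jw_j(F_j^*)^k\Big)^{1/k}.$$

**Proof.** Fix a period. Let $G_j=T-r_j$, $f(t)=k(T-t)^{k-1}$ and $Y=\int_{t_0}^TWf\,dt$. Integrating job by job,

$$Y=\sum_jw_j\big(G_j^k-(G_j-F_j)^k\big)\ge\sum_jw_jF_j^k.$$

By the clearing rule,

$$Y\ge\rho\int_{t_0}^TVf\,dt=\rho\sum_jw_jG_j^k.$$

The function $f$ is continuous and nonincreasing, so each nonempty set $\{t:f(t)\ge x\}$ is an interval $[t_0,u]$. Apply (13) to these intervals and integrate over $x>0$. Together with Hölder's inequality, this gives

$$Y\le ck\sum_jw_jF_j^*G_j^{k-1}\le ck\Big(\sum_jw_j(F_j^*)^k\Big)^{1/k}\Big(\frac Y\rho\Big)^{1-1/k}.$$

Thus $Y\le(ck)^k\rho^{1-k}\sum_jw_j(F_j^*)^k$. It remains to sum over the periods. ◀

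▶ **Theorem 10.** *Let $\epsilon\in(0,1)$ and $\gamma\in(0,1]$. Each of the following guarantees for the weighted $\ell_k$-norm of the flow-times is achieved by one deterministic non-clairvoyant algorithm with budget $\epsilon$, simultaneously for all real $k\ge1$:*

1. *speed $s=1+\frac14\ln\frac1\epsilon+\gamma$ and competitive ratio $O\big(ks^2/(\epsilon^2\gamma^4)\big)$;*
2. *speed $192\ln(1+8/\epsilon)$ and competitive ratio $k/\epsilon^{1-1/k}$.*

**Proof.** For the first part, apply the clearing rule with $\rho=\epsilon\gamma/2$. In each period, run a fresh copy of $\mathcal A$ with parameters $\epsilon e^{-2\gamma}$ and $\gamma/2$. This copy has speed $s$, and the total budget is $\epsilon e^{-2\gamma}+\rho\le\epsilon$.

Fix a period and a time $u$ in it. Consider the instance formed by the jobs of the period released by time $u$. Since $\mathcal A$ is online, its run on this instance agrees with the actual run until $u$. The adversary's schedule, restricted to these jobs, is feasible for this instance. So the bound proved in Theorem 7 gives (13) with $c=O(s^2/(\epsilon\gamma^3))$, and Lemma 9 gives the claim.

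For the second part, use $\mathcal B$, which already applies the clearing rule with $\rho=\epsilon$. The same argument with Theorem 8 gives (13) with $c=1$. ◀

Together with Lemma 2, this shows that the rejection threshold lies between $e^{-4s}$ and $e^{-4(s-1)}$ for every $\ell_k$-norm with $k<\infty$.

## 5 Conclusion

For non-clairvoyant scheduling under arbitrary packing constraints, the combination of speed and rejection proposed in [16] gives guarantees that neither constant speed nor a small rejection budget gives alone. For deterministic algorithms, the necessary budget at speed $s$ is $e^{-4s}$ up to a constant factor.

Three questions remain open. First, our bounds on $\epsilon^*(s)$ differ by a factor of $e^4$, and we do not know the exact value. Second, for randomized algorithms the necessary speed lies between $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$ and $O(\log\frac1\epsilon)$. Third, our algorithms rely on preemption, and it would be interesting to determine the exchange rate when a job may only be interrupted by rejecting it.

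## References

1. S. Anand, N. Garg, and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. In *SODA*, 2012.
2. J. S. Chadha, N. Garg, A. Kumar, and V. N. Muralidhara. A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation. In *STOC*, 2009.
3. Q. Chen, S. Im, and A. Petety. Online scheduling via gradient descent for weighted flow time minimization. In *SODA*, 2025.
4. A. R. Choudhury, S. Das, N. Garg, and A. Kumar. Rejecting jobs to minimize load and maximum flow-time. In *SODA*, 2015.
5. A. R. Choudhury, S. Das, and A. Kumar. Minimizing weighted $\ell_p$-norm of flow-time in the rejection model. In *FSTTCS*, 2015.
6. J. Edmonds and K. Pruhs. Scalably scheduling processes with arbitrary speedup curves. *ACM Trans. Algorithms*, 8(3), 2012.
7. A. Gupta, A. Kumar, and J. Li. Non-preemptive flow-time minimization via rejections. In *ICALP*, 2018.
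8. S. Im, J. Kulkarni, and K. Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. *J. ACM*, 65(1), 2018.
9. S. Im, J. Kulkarni, K. Munagala, and K. Pruhs. SelfishMigrate: A scalable algorithm for non-clairvoyantly scheduling heterogeneous processors. In *FOCS*, 2014.
10. S. Jäger, A. Lindermayr, and B. Zondervan. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.
11. S. Jäger, A. Lindermayr, and B. Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional Fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545.
12. B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *J. ACM*, 47(4):617–643, 2000.
13. F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. *J. Oper. Res. Soc.*, 49(3):237–252, 1998.
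14. A. Lindermayr, Z. Liu, and N. Megow. Polytope scheduling with groups: Unified models and optimal guarantees. arXiv preprint, 2025.
15. G. Lucarelli, B. Moseley, N. K. Thang, A. Srivastav, and D. Trystram. Online non-preemptive scheduling to minimize weighted flow-time on unrelated machines. In *ESA*, 2018.
16. G. Lucarelli, N. K. Thang, A. Srivastav, and D. Trystram. Online non-preemptive scheduling in a resource augmentation model based on duality. In *ESA*, 2016.
17. R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theor. Comput. Sci.*, 130(1):17–47, 1994.
18. D. B. Shmoys, J. Wein, and D. P. Williamson. Scheduling parallel machines on-line. *SIAM J. Comput.*, 24(6):1313–1331, 1995.
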